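# Small Students and a Low-Degree Barrier in Deep Binary Tree Committee Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unrealizable learning is studied in tree committee machines of any depth $d$, with binary weights, Gaussian inputs and known wiring. The student has $N$ weights, sees a fraction $\gamma^2$ of the teacher's top-level branches, and receives $\alpha N$ examples. For a level $j<d$, let $n_j$ be the number of inputs below one unit. Let $\rho_j$ be the product of the linear Fourier weights of the majority gates at the higher levels.

Training every subtree of level $j$ as a separate student costs $2^{n_j}$ times a polynomial. It recovers each subtree exactly, with probability close to one, once $\alpha\gamma^2\rho_j$ exceeds a large absolute constant. The main result is a converse for estimators of low degree. Assume a random teacher, $\gamma^2\le 1/3$, and fan-ins that do not grow too fast with the level (equal fan-ins are allowed). Then any sum of functions of at most $n_j$ examples each has squared correlation $O(\alpha\gamma^2\rho_j)$ with a teacher weight. The constants depend on neither depth nor width.

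For wide layers both bounds occur at $\alpha\gamma^2\asymp(\pi/2)^{d-j}$. For fan-in three, a bounded $\alpha$ suffices for optimal learning, while estimators of polylogarithmic degree need $N^{\log_3 4-o(1)}$ examples.

## 1. Introduction

Networks with binary weights can jump to perfect generalization after a number of examples proportional to their size [2,3]. Sporre [1] asked what remains of this when the teacher is larger than the student, so that the missing units act as noise. For the two-layer tree committee machine, his replica calculation gives a transition to optimal learning at a finite load $\alpha$, however many hidden units are missing, provided the remaining ones are complete. He also located the spinodal point at which the poorly generalizing state disappears. In the realizable limit he found $1.67$ for one layer and $2.79$ for two.

A spinodal point is commonly read as the load at which learning becomes easy. In these shallow machines, easy learning then costs only a modest factor more examples than learning by any means. This paper asks how far that conclusion extends with depth, and how much a different algorithm can gain.

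Optimal learning at a finite load turns out to survive at every depth, with a bound on the load that is independent of the depth. The load needed by low-degree estimators grows exponentially with the depth, under the assumptions listed in the abstract. The range in between is covered by using Sporre's setting as an algorithm: the student is cut into much smaller students, each of which treats the rest of the teacher as noise.

For shallow networks, optimal errors and the thresholds of message passing are treated in [4,5]. For deep trees of three-input majority gates, Goldman, Kearns and Schapire [6] identify an unknown wiring in polynomial time from about $4^d$ examples, up to a logarithm. The same number $4^d$ appears below as a lower bound, even though the wiring is known. The lower bound is in the low-degree framework for estimation of Schramm and Wein [7], see also [8]. I know of no earlier bound of this kind for these networks.

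Degree $D$ is customarily taken as a proxy for running time $e^{D}$, up to logarithms in the exponent. This correspondence is a heuristic and has exceptions [16]. The upper and lower bounds below match in this sense only. No theorem relies on it.

The machine and the algorithm are described in section 2. In section 3.1 the examples are replaced by random linear equations modulo 2. Short solutions of these equations are counted in sections 3.2 and 3.3, and the lower bound is completed in section 3.4. Explicit constants for wide layers are given in section 3.5. Two estimates are deferred to appendices A and B. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 2. A Deep Committee Machine with Ising Weights

The teacher is a tree of depth $d\ge2$. A unit of level 1 computes $\operatorname{sgn}\sum_i v_i\xi_i$ from its own $k_1$ inputs. The weights are $v_i=\pm1$ and the inputs are independent standard Gaussians. A unit of level $i\ge2$ takes the majority of $k_i$ units of level $i-1$, where $k_i\ge3$ is odd.

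A unit of level $i$, together with everything below it, is called a *block*. It has $n_i=k_1\cdots k_i$ inputs. The teacher has $M=n_d$ inputs and output $\tau$. Its $L=k_d$ blocks of level $d-1$ are called *branches*.

The student has only the first $K$ branches, with $K$ odd. Thus
$$N=Kn_{d-1},\qquad \gamma^2=K/L=N/M .$$
Each of the $P=\alpha N$ independent examples consists of these $N$ inputs and $\tau$. The generalization error is minimal when the student's weights $w$ equal the corresponding weights of the teacher. For $d=2$ this is the machine of [1] with noise in the hidden layer only.

Let $a_i/k_i$ be the squared correlation between a majority of $k_i$ fair signs and one of those signs. As $k_i$ grows, $a_i$ decreases from $3/4$ to $2/\pi$ [9, section 5.3]. The effective load at level $j$ is defined by
$$\lambda_j=\alpha\gamma^2\rho_j,\qquad \rho_j=\prod_{i=j+1}^d a_i,\qquad 1\le j\le d-1. \tag{2.1}$$

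### 2.1. Spectral Sets

A function of the inputs has an orthogonal decomposition $f=\sum_S f_S$, where $f_S$ is odd in each input belonging to $S$ and even in the others. Take $f$ to be the output of a block of level $i$ with all weights $+1$. Then $\nu_i(S)=\mathbb E f_S^2$ is a probability law on sets of inputs.

With weights $w$ the block computes $\sum_S w^Sf_S$, where $w^S=\prod_{l\in S}w_l$. Two blocks with weights $w$ and $v$ therefore have output correlation
$$\kappa_i(u)=\sum_S\nu_i(S)u^S,\qquad u_l=w_lv_l. \tag{2.1.1}$$
Sets will be added modulo 2, and linear independence refers to this addition.

At level 1, $\kappa_1(u)=\Phi_1(\bar u)$, where $\bar u$ is the mean of the $u_l$ and $\Phi_1(x)=\frac2\pi\arcsin x$. A set with law $\nu_1$ is thus a sum of $\ell$ independent uniform single inputs, where $\ell$ has generating function $\Phi_1$. Put $a_1=2/\pi$.

At level $i\ge2$, let $p_i(U)$ be the squared Fourier coefficient of the majority function on the set $U$ of children, and put $\Phi_i(x)=\sum_Up_i(U)x^{|U|}$. Then
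$$\kappa_i(u)=\sum_Up_i(U)\prod_{b\in U}\kappa_{i-1}(u_b), \tag{2.1.2}$$
where $u_b$ is the part of $u$ in child $b$. A set with law $\nu_i$ is obtained by drawing $U$ from $p_i$ and then an independent set from $\nu_{i-1}$ in each child in $U$.

The following facts about majority are standard [9, section 5.3].

- The law $p_i$ is supported on sets of odd size. Hence so is every $\nu_i$.
- The value $p_i(U)$ depends only on $|U|$, and is the same for sizes $\ell$ and $k_i+1-\ell$.
- $\Phi_i'(0)=a_i$, and $\Phi_i\to\Phi_1$ coefficientwise as $k_i\to\infty$.

For $\ell\ge3$ and $x\le1/3$ one has $\ell x^{\ell-1}\le3x^2$. Consequently, for every $i\ge1$,
$$\Phi_i'(x)\le a_i+3(1-a_i)x^2\le\min\{\tfrac56,\ a_i(1+2x^2)\},\qquad 0\le x\le\tfrac13. \tag{2.1.3}$$
Convexity also gives $\Phi_i'(x)\le1/(1-x)$ on $[0,1)$.

### 2.2. Training Many Small Students

Fix a level $j\le d-1$. For each block of that level, choose the weights whose block output disagrees with $\tau$ on the fewest examples. Exhaustive search does this for all blocks in $O(2^{n_j}PN)$ operations.

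**Theorem 1.** *If $\lambda_j\ge C$, then any given block is recovered exactly, except with probability at most $\exp(-c\lambda_jn_j^{\,c})$.*

In particular, all $N$ weights are correct with probability tending to one if also $n_j\ge(\ln N)^C$. For $j=d-1$ the condition on the load is $\alpha\gamma^2\ge C$, whatever the depth.

The proof needs a bound on the effect of wrong weights that is uniform in the depth. For any block put $\Delta=1-\max(\kappa,0)$.

**Lemma 1.** *The value of $\Delta$ for a block of level at least 2 is at least the mean of the values for its children. Moreover, there is an absolute $\theta\in[3/4,1)$ such that $\Delta\ge\phi^\theta$ for every block, where $\phi$ is its fraction of wrong weights.*

*Proof.* First consider a majority gate of fan-in $k$ and a nonempty set $V$ of $tk$ children. We claim that
$$\Pr[U\cap V\ne\emptyset]\ge t^\theta. \tag{2.2.1}$$
The left side is the expected variance of the majority given the signs outside $V$. Suppose $t\le1/2$. The sum of those signs is smaller than $\sqrt{|V|}$ in absolute value with probability at least $c\sqrt t$. On that event each output has conditional probability at least $c$. The left side is therefore at least $c_0\sqrt t$, for an absolute $c_0\le1/2$. This is at least $t^{3/4}$ when $t\le c_0^4$.

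For all $t$, since $|U|\ge3$ with probability at least $1/4$, the left side is at least
$$1-\tfrac34(1-t)-\tfrac14(1-t)^3\ge t+\tfrac14t(1-t).$$
Also $t^\theta\le t+(1-\theta)(1-t)$ by concavity. Thus (2.2.1) holds with $\theta=1-c_0^4/4$.

At level 1, $\kappa_1=1-\frac4\pi\arcsin\sqrt\phi$, so that
$$\Delta\ge\min\{1,\tfrac4\pi\sqrt\phi\}\ge\phi^\theta. \tag{2.2.2}$$
At higher levels, (2.1.2) is nondecreasing in the correlation of each child. Indeed, its partial derivative is the expected product of two discrete derivatives of a monotone function. Replacing each correlation by its positive part gives
$$\Delta\ge1-\mathbb E\prod_{b\in U}(1-\Delta_b)\ge\mathbb E\max_{b\in U}\Delta_b .$$
By symmetry this is at least the mean of the $\Delta_b$. With $V_y=\{b:\Delta_b>y\}$, (2.2.1) and Minkowski's inequality also give
$$\mathbb E\max_{b\in U}\Delta_b\ge\int_0^1\Big(\frac{|V_y|}k\Big)^\theta dy\ge\Big(\frac1k\sum_b\Delta_b^{1/\theta}\Big)^\theta .$$
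The second assertion follows by induction. ∎

*Proof of Theorem 1.* Write $n=n_j$, and let $y$ be the output of the teacher's block. The other arguments of the gates above the block are independent fair signs. Given the inputs of the block, $\tau$ therefore has mean $\eta y$, where $\eta>0$ and $\eta^2=\prod_{i>j}a_i/k_i$. Note that $P\eta^2=\lambda_jn$.

A candidate $w$ disagrees with $y$ with probability $(1-\kappa_j)/2\ge\Delta/2$. By Chernoff's bound, the probability that it makes no more training errors than the true weights is at most
$$\Big[1-\tfrac\Delta2\big(1-\sqrt{1-\eta^2}\big)\Big]^P\le e^{-\lambda_jn\Delta/4}. \tag{2.2.3}$$
The number of candidates with $l=\phi n$ wrong weights is at most $e^{n\phi\ln(e/\phi)}\le e^{Cn\phi^\theta}$. For $\lambda_j$ above an absolute constant, Lemma 1 bounds the failure probability by
$$\sum_{l\ge1}e^{-\lambda_jn^{1-\theta}l^\theta/8}\le e^{-\lambda_jn^{1-\theta}/16}. \qquad ∎$$

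This comparison of entropy with error is the method of Haussler, Kearns, Seung and Tishby [10]. The additional ingredient is Lemma 1.

At level 1 the search can be avoided if a small fraction of wrong weights is tolerated. Since $\mathbb E[\tau\xi_l]=v_l\sqrt{2\rho_1/(\pi M)}$, Chebyshev's inequality shows that the Hebb sum $\sum_\mu\tau^\mu\xi_l^\mu$ has the wrong sign with probability at most $\pi/(2\lambda_1)$.

## 3. A Lower Bound for Estimators of Low Degree

From now on the teacher's weights are uniformly random. An estimator has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ examples. This is the samplewise degree of [11], with no restriction on the dependence within one example. It includes all polynomials of degree $D$ in the data. Define
$$R_D=\sup_{\deg g\le D}\frac{\mathbb E[g\,v_1]}{\sqrt{\mathbb E g^2}} . \tag{3.1}$$
By symmetry the choice of weight is immaterial. The least mean square error attainable at degree $D$ is $1-R_D^2$.

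**Theorem 2.** *Suppose that $\gamma^2\le1/3$ and that $k_i\le n_{i-1}$ for $2\le i\le d-1$. Then, for every $1\le j\le d-1$ and every $D\le n_j$,*
$$R_D^2\le C\lambda_j .$$

Theorems 1 and 2 involve the same quantity $\lambda_j$. For wide layers, their thresholds are both at $\alpha\gamma^2\asymp(\pi/2)^{d-j}$. When all fan-ins are three and $K=1$, setting $D=n_j$ gives
$$\lambda_j=\frac\alpha4\Big(\frac DN\Big)^{\omega},\qquad\omega=\log_3\tfrac43=0.2618\ldots \tag{3.2}$$
In that machine, order $N(N/D)^\omega$ examples suffice in time $2^D\operatorname{poly}(N)$. The same order is necessary for a nonvanishing correlation at degree $D$.

Tradeoffs of this general form are known for sparse principal components [14] and noisy parity equations [15]. Here the rule is a tree of majority gates, and every weight is already visible in a first-order correlation.

### 3.1. From Examples to Linear Equations

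Let $Q$ be the law of an example whose label is replaced by an independent fair sign, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(Q)$. Given $v$, a true example has density
$$J=1+\tau F(y)$$
with respect to $Q$. Here $y=(y_1,\dots,y_K)$ are the outputs of the visible branches of the teacher, and $F(y)$ is the mean of the true label given $y$.

Call a set $S$ *visible* if it lies within the student's inputs and $\nu_d(S)>0$. Let $U(S)$ be the set of branches that it meets. By section 2.1,
$$J=1+\sum_{S\text{ visible}}v^S\sqrt{\nu_d(S)}\,\chi_S . \tag{3.1.1}$$
The functions $\chi_S$ are orthonormal, have mean zero under $Q$, and do not depend on $v$. Each is $\tau$ times a product of odd functions of the branches in $U(S)$. Also
$$\mathbb EF^2=\sum_{U\subseteq\{1,\dots,K\}}p_d(U)\le\gamma^2. \tag{3.1.2}$$

For $q>1$ define
$$\hat q=\frac{q+1}{q-1},\qquad\Lambda(S)=\|1/J\|_{L^q(Q)}\ \hat q^{\,|U(S)|}.$$
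It is shown in appendix A that $\|1/J\|_{4/3}\le C$ when $\gamma^2\le1/3$, and that $\|1/J\|_q\to1$ for each fixed $q$ as $\gamma\to0$.

**Lemma 2.** *For $\gamma^2\le1/3$ and any $q>1$,*
$$R_D^2\le W_D:=\sum_{r=1}^D\frac{P^r}{r!}\sum_{S_1,\dots,S_r}\ \prod_{t=1}^r\Lambda(S_t)\nu_d(S_t), \tag{3.1.3}$$
*where the inner sum is over linearly independent visible sets with $S_1+\dots+S_r=\{1\}$.*

*Proof.* Fix $v$, and write $\mathbb E_v$ and $\operatorname{Var}_v$ for the mean and variance under the true law. Since $K<L/2$, the density $J$ is bounded above and away from zero, so the two laws have the same square-integrable functions.

The first step is a lower bound on variances. Let $\xi_b$ be the inputs of branch $b$. Negating them reverses $y_b$ and preserves $y_b\xi_b$. Hence $y_b$ is a fair sign independent of $y_b\xi_b$. Any combination $\psi=\sum_St_S\chi_S$ can therefore be written as $\tau\sum_Uy^U\psi_U$. Here $\psi_U$ depends only on the vectors $y_b\xi_b$, and $\mathbb E_Q\psi_U^2=\sum_{U(S)=U}t_S^2$.

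Bonami's inequality [9, chapter 9] states that $\|\sum_Uc_Uy^U\|_r^2\le\sum_U(r-1)^{|U|}c_U^2$ for $r\ge2$. Apply Hölder's inequality and then Bonami's, with $r=2q/(q-1)$, to the average over $y$. This gives
$$\mathbb E_Q[\psi^2/J]\le\sum_S\Lambda(S)t_S^2 .$$
For any function $\varphi$ of one example, Cauchy–Schwarz gives
$$\langle\varphi,\psi\rangle^2=\langle\varphi-\mathbb E_v\varphi,\psi\rangle^2\le\operatorname{Var}_v(\varphi)\,\mathbb E_Q[\psi^2/J].$$
Choosing $t_S=\langle\varphi,\chi_S\rangle/\Lambda(S)$ yields
$$\sum_S\frac{\langle\varphi,\chi_S\rangle^2}{\Lambda(S)}\le\operatorname{Var}_v(\varphi). \tag{3.1.4}$$

Next, let $X_{\mu S}$, for $\mu\le P$, be independent Poisson variables with means $\Lambda(S)\nu_d(S)$, independent of $v$. Replace evaluation at example $\mu$ by the random linear functional
$$\mathcal L_\mu(\varphi)=\mathbb E_Q\varphi+\sum_S\frac{X_{\mu S}\,v^S}{\Lambda(S)\sqrt{\nu_d(S)}}\langle\varphi,\chi_S\rangle .$$
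By (3.1.1) its mean is $\mathbb E_v\varphi$. Its variance is the left side of (3.1.4). Thus $\mathbb E_X\mathcal L_\mu(\varphi)^2\le\mathbb E_v\varphi^2$. An inequality between positive semidefinite forms passes to their tensor powers. So $G=(\mathcal L_1\otimes\dots\otimes\mathcal L_P)(g)$ satisfies
$$\mathbb E_XG=\mathbb E_vg,\qquad\mathbb E_XG^2\le\mathbb E_vg^2 .$$

Now fix $X$ and regard $G$ as a function of $v$. Call $S$ *present* if some $X_{\mu S}$ is positive. Since $\mathcal L_\mu(1)=1$ and $\deg g\le D$, the function $G$ is a linear combination of monomials $v^T$, where $T$ is a sum of at most $D$ present sets. Let $\mathcal E$ be the event that $\{1\}$ is such a sum. Outside $\mathcal E$, $G$ is orthogonal to $v_1$. Hence
$$\mathbb E[gv_1]=\mathbb E[Gv_1\mathbf 1_{\mathcal E}]\le\sqrt{\Pr[\mathcal E]\ \mathbb Eg^2}.$$
A shortest sum equal to $\{1\}$ has linearly independent terms. A union bound therefore gives $\Pr[\mathcal E]\le W_D$. ∎

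Replacing noisy observations by erased noiseless ones is the idea of information percolation [12,13]. There the comparison is between mutual informations. Here it is between second moments, so that the degree is preserved.

### 3.2. Counting Independent Sums

The same count will be used at several levels, so it is set up in general. There are $k$ disjoint blocks of equal size, and a law $\nu$ on the nonempty subsets of a block.

- A *list* is a nonempty finite multiset of blocks. Its members are called *slots*.
- A *row* is formed from a list by filling every slot with an independent draw from $\nu$, called a *piece*, and adding the pieces.
- The *target* is either a further random row with list $U_0$, or the set $\{1\}$. The latter is regarded as the piece in a single *marked* slot.

The lists carry a finite measure $p$, invariant under a transitive group of permutations of the blocks. Put $\Psi(x)=\sum_Up(U)x^{|U|}$. It is assumed that either no list repeats a block, or every piece is a single input. The quantity to be bounded is
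$$W=\sum_{r\ge1}\frac1{r!}\sum_{U_1,\dots,U_r}p(U_1)\cdots p(U_r)\,\Pr[\text{the rows are linearly independent and add to the target}]. \tag{3.2.1}$$

Within one block, let $A_r$ be the probability that $r$ pieces are linearly independent and add to a further random piece. Equivalently, these $r+1$ pieces form a *circuit*, that is, a minimal family with sum zero. Define $B_r$ in the same way, with $\{1\}$ in place of the further piece. Put
$$A(z)=\sum_{r\ge1}A_r\frac{z^r}{r!},\qquad B(z)=\sum_{r\ge1}B_r\frac{z^r}{r!}.$$

Fix $m>0$. A block is *full* if it holds more than $m$ slots, including those of the target. Let $\varepsilon$ be an upper bound on the probability, given the lists, that the pieces in a full block add to zero. Let $W_O$ be the part of (3.2.1) in which the set of full blocks is $O$.

**Lemma 3.** *Let $0<x<1$ and $z=\Psi'(x)/k+m/x$. If $A(z)\le x$, then*
$$W_O\le T_O\,\varepsilon^{|O|}\exp\Big(\sum_{U\cap O\ne\emptyset}p(U)x^{|U\setminus O|}\Big). \tag{3.2.2}$$
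*For a random target, $T_O=\mathbb E\,x^{|U_0\setminus O|}$. For the target $\{1\}$, $T_O=B(z)$ if the marked slot is outside $O$, and $T_O=1$ otherwise.*

*Proof.* Fix the target's list and the lists that meet $O$. Let $Y$ be the set of their slots outside $O$. If the rows add to the target, the pieces in every block add to zero. The pieces outside $O$ can then be partitioned into circuits.

Join two rows, or a row and a slot of $Y$, when they share a circuit. Every row avoiding $O$ must be connected to $Y$. Otherwise its component would be a nonempty family of rows with sum zero.

Accordingly, define a *completion* of $Y$ to be a sequence of $r\ge0$ lists avoiding $O$, together with a partition of their slots and those of $Y$ into classes, such that:

1. each class has at least two slots and lies in one block;
2. no block holds more than $m$ slots;
3. every list is connected to $Y$ through the classes.

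Its weight is $\frac1{r!}\prod_tp(U_t)$, times a factor $A_l$ for each class of size $l+1$. For the class of the marked slot the factor is $B_l$. Let $Z(Y)$ be the total weight of all completions. We claim that
$$Z(Y)\le x^{|Y|}\ \text{ if $Y$ has no marked slot},\qquad Z(Y)\le B(z)x^{|Y|-1}\ \text{ otherwise}. \tag{3.2.3}$$

The first bound is proved by induction on an upper limit for the number of classes. An empty $Y$ has only the empty completion, of weight 1. Otherwise choose a slot of $Y$. Its class contains $g$ other slots of $Y$, which can be chosen in at most $m^g/g!$ ways. It also contains slots from $h$ new lists. In a class of nonzero weight, each new list contributes only one slot. This is clear when lists have no repetitions, and for single inputs it holds because all circuits are pairs.

Delete this class, and move the remaining slots of the $h$ lists into $Y$. What is left is a completion of the new $Y$ with one class fewer. Choosing the positions of the $h$ lists turns $1/r!$ into $1/(h!\,(r-h)!)$. By transitivity, the sum of $p(U)x^{|U|-1}$ over lists with a chosen slot in a given block is $\Psi'(x)/k$. The induction hypothesis and the binomial theorem now give
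$$Z(Y)\le x^{|Y|-1}\sum_{g+h\ge1}\frac{(m/x)^g}{g!}\,\frac{(\Psi'(x)/k)^h}{h!}\,A_{g+h}=x^{|Y|-1}A(z)\le x^{|Y|}.$$
Starting with the marked slot replaces $A$ by $B$ in the first step. This proves (3.2.3).

Given the lists, the pieces are independent. The full blocks therefore contribute a further factor of at most $\varepsilon^{|O|}$. Summing (3.2.3) over the lists that meet $O$, with the factorial for their number, produces the exponential in (3.2.2). The target produces $T_O$. ∎

### 3.3. A Single Block

Write $A^{(i)}$ and $B^{(i)}$ for the series belonging to $\nu_i$. It is convenient to add a level 0, whose law $\nu_0$ is that of one uniform input of a perceptron. Its block size is $n_0=k_1$, and
$$A^{(0)}(z)=B^{(0)}(z)=z/k_1 .$$
It is shown in appendix B that, for pieces with law $\nu_i$ and any $m\ge2$,
$$A^{(i)}(z),\,B^{(i)}(z)\le\frac z{n_i}e^{z^2/(2n_i)},\qquad\text{and one may take}\quad\varepsilon=(m/n_i)^{(m-1)/2}. \tag{3.3.1}$$
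The first bound is useless when $z$ is proportional to a large $n_i$, because it makes no use of linear independence. The next lemma reaches that range without losing a constant factor at each level.

**Lemma 4.** *There is an absolute $s>0$ such that, if $k_i\le n_{i-1}$ for $2\le i\le j$, then*
$$A^{(j)}(sn_j)\le\tfrac13,\qquad B^{(j)}(sn_j)\le2 .$$

*Proof.* Take $s=e^{-6000}$ and use induction on the level. At level 0 both quantities equal $s$.

A set with law $\nu_i$ is a row over $k$ blocks of size $n$, with pieces from $\nu_{i-1}$. Here $(k,n)=(1,k_1)$ for $i=1$, and $(k,n)=(k_i,n_{i-1})$ otherwise. In both cases $k\le n$ and $n_i=kn$. Put $t=sn$.

If $t<108$, then $s^2n_i\le t^2$. By (3.3.1), both quantities at level $i$ are at most $se^{108^2/2}<1/3$.

Suppose $t\ge108$. The two quantities are the sums (3.2.1) for the two kinds of target, with $\Psi=kt\,\Phi_i$. Apply Lemma 3 with $x=1/3$ and $m=t/18$. By (2.1.3),
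$$z\le\tfrac56t+\tfrac16t=sn ,$$
so the condition $A^{(i-1)}(z)\le x$ holds by induction.

The sum in the exponent of (3.2.2) is at most $3t|O|$. If $|O|\ge k/2$, this follows because the total mass of $p$ is $kt$. If $0<|O|<k/2$, give the blocks in $O$ the value 1 and the others the value $1/3$. For each $b\in O$, the mean value of the blocks other than $b$ is at most $2/3$. By Maclaurin's inequality for elementary symmetric functions, the lists containing $b$ contribute at most $t\,\Phi_i'(2/3)\le3t$.

By (3.3.1), each full block thus contributes a factor of at most $\zeta=s^{t/36-1/2}e^{3t}$. Since $k\le t/s$ and $t\ge108$,
$$k\zeta\le te^{3t}s^{t/36-3/2}\le(e^4s^{1/72})^t\le e^{-t}.$$
Sum (3.2.2) over $O$. Since $\Phi_i(1/3)\le5/18$ by (2.1.3), the result is
$$A^{(i)}(sn_i)\le\tfrac5{18}+(1+\zeta)^k-1<\tfrac13,$$
$$B^{(i)}(sn_i)\le\max\{1,B^{(i-1)}(sn_{i-1})\}\,\exp(e^{-t}).$$
The number $t$ is the same in the first two steps and at least triples in each later step. The product of the factors $\exp(e^{-t})$ over all steps with $t\ge108$ is therefore less than 2. ∎

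### 3.4. The Whole Machine

*Proof of Theorem 2.* Regard the visible sets as rows over the $k=N/n_j$ blocks of level $j$, with pieces from $\nu_j$. Both visibility and $\Lambda$ depend only on the list. So $W_D$ is the part of (3.2.1) with $r\le D$ and target $\{1\}$, for the list measure induced by $P\Lambda\nu_d$.

The number of slots within one chosen branch has generating function $\Gamma=\Phi_{d-1}\circ\dots\circ\Phi_{j+1}$, which is the identity if $j=d-1$. A uniform set of $\ell$ branches is visible with probability at most $\gamma^{2\ell}$. Comparing coefficients gives
$$\frac{\Psi'(x)}k\le n_j\,\alpha\gamma^2\,\hat q\,\|1/J\|_q\ \Phi_d'\big(\hat q\gamma^2\Gamma(x)\big)\,\Gamma'(x). \tag{3.4.1}$$

Take $q=4/3$, so that $\hat q=7$, and take $x=1/3$. The argument of $\Phi_d'$ is at most $7/9$, so that factor is at most $9/2$. By (2.1.3), the successive arguments in the composition $\Gamma$ are at most $\frac13(\frac56)^l$, for $l=0,1,\dots$ The chain rule gives
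$$\Gamma'(\tfrac13)\le\exp\Big(\tfrac29\sum_{l\ge0}(\tfrac{25}{36})^l\Big)\prod_{j<i<d}a_i\le C\rho_j .$$
Hence $\Psi'(1/3)/k\le C_1\lambda_jn_j$ for an absolute $C_1$. Put $\lambda_*=s/(2C_1)$.

Assume first that $D+1\le sn_j/6$, and take $m=D+1$. No list repeats a block, so no block is full when $r\le D$. If $\lambda_j=\lambda_*$, then $z\le sn_j$, and Lemmas 3 and 4 give $W_D\le2$. But $W_D$ is a polynomial in $P$, which may be treated as a real variable, with nonnegative coefficients and no constant term. Therefore
$$R_D^2\le2\lambda_j/\lambda_*$$
for $\lambda_j\le\lambda_*$. For larger $\lambda_j$ the same bound holds because $R_D\le1$.

Now let $D\le n_j$ be arbitrary. Fix an absolute integer $i_0$ with $3^{i_0}\ge12/s$. If $j+i_0\le d-1$, the preceding case applies at level $j+i_0$, and $\lambda_{j+i_0}\le(\pi/2)^{i_0}\lambda_j$.

Otherwise $\alpha\gamma^2\le(\pi/2)^{i_0}\lambda_j$, and an information bound suffices. By (3.1.2), the mutual information between $v$ and the data is at most $P\,\mathbb E_Q[J\ln J]\le P\gamma^2$. The weights are independent, so by symmetry the information about $v_1$ is at most $\alpha\gamma^2$. Pinsker's inequality then gives $R_D^2\le2\alpha\gamma^2$ at every degree. ∎

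### 3.5. The Limit of Wide Layers

The constant produced by Lemma 4 is extremely poor. For wide layers, and degrees below the size of one perceptron, that lemma can be bypassed.

**Theorem 3.** *Fix $d$, and let all fan-ins tend to infinity with $\ln M=o(\sqrt{k_1})$.*

*(a) If $1\le j\le d-1$ and $\alpha\gamma^2\ge4.4\,(\pi/2)^{d-j}$, the students of level $j$ recover all $N$ weights with probability tending to one.*

*(b) If $\gamma\to0$, $\alpha\gamma^2\le0.38\,(\pi/2)^d$ and $D=o(k_1/\ln M)$, then $\limsup R_D^2\le1/2$.*

*Proof.* (a) Here $\lambda_j\ge4.4$. By the first part of Lemma 1, $n_j\Delta$ is at least $k_1$ times the sum of $\Delta$ over the perceptrons of the block. The union bound over (2.2.3) therefore factorizes over perceptrons.

The binary entropy satisfies $H(\phi)\le\ln2\cdot\min\{1,2\sqrt\phi\}$. By (2.2.2), this is at most $\frac\pi2\ln2\cdot\Delta\le1.09\,\Delta$ for a perceptron. A wrong perceptron has $\Delta\ge k_1^{-1/2}$. Its wrong settings thus contribute at most $k_1e^{-0.01\sqrt{k_1}}$ in total. The probability that any block fails is at most
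$$\big(1+k_1e^{-0.01\sqrt{k_1}}\big)^{N/k_1}-1\longrightarrow0 .$$

(b) Use Lemma 3 with the perceptrons as blocks and single inputs as pieces. Then (3.4.1) holds with $j=0$. Take $x=1/2$ and $m=k_1/500$.

In the limit, the arguments in the composition $\Gamma$ are $x_0=1/2$, $x_1=1/3$ and $x_{l+1}=\Phi_1(x_l)\le\frac23x_l$. Hence $\prod_l(1-x_l^2)\ge\frac34\cdot\frac45$, and
$$\limsup\Gamma'(\tfrac12)\le(2/\pi)^{d-1}\sqrt{5/3}.$$
The factor $\Phi_d'$ in (3.4.1) tends to $2/\pi$, and $\|1/J\|_q\to1$. Since $0.38\sqrt{5/3}<0.491$, a large fixed $q$ eventually gives $\Psi'(x)/k\le0.495\,k_1$. Then $A^{(0)}(z)=B^{(0)}(z)\le0.499$, and the terms of $W_D$ without a full block add to at most $1/2$.

The total mass of the lists is eventually at most $2P=O(M)$. By (3.3.1), the terms of $W_D$ with a full block add to at most $e\,(2P)^D\,500^{-(m-1)/2}$. This tends to zero. ∎

For example, take $d=7$, $\gamma\to0$ and $7\le\alpha\gamma^2\le8.9$. Training the branches separately reaches optimal learning in time $2^{N/K}\operatorname{poly}(M)$. Yet every estimator of degree $o(k_1/\ln M)$ has mean square error at least $\frac12-o(1)$ on each weight.

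## 4. Summary

The transition to optimal learning found in [1] for hidden-layer noise has a rigorous counterpart at every depth. When each branch has at least $(\ln N)^C$ inputs, a bounded $\alpha\gamma^2$ is enough. Smaller subtrees can be trained faster, and the price is a factor between $4/3$ and $\pi/2$ in the number of examples for each level given up.

For $\gamma^2\le1/3$ and $k_i\le n_{i-1}$ below the top level, estimators of the corresponding degree must pay the same total price, up to one absolute constant. The gap between optimal and low-degree learning, a ratio of loads, is therefore exponential in the depth. For fan-in three it is a power of $N$.

The lower bound concerns degree and is not an unconditional bound on running time. The search of section 2.2 has not been shown to have degree $O(n_j)$. The spinodal points of the Gibbs measure are not computed here, and the values reported in [1] for one and two layers are not affected. Finally, the proof uses the noise from the missing branches in (3.1.4), so the realizable case remains open.

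## A. The Noise from the Missing Branches

Put $h=\sum_{b\le K}y_b$. Let $Z$ be a sum of $l=L-K\ge2K$ independent fair signs. Then $J\ge2\Pr[Z>|h|]$.

Give the signs the mean $t=\min\{1,(|h|+10\sqrt l)/l\}$. Under the new law, $Z>|h|$ has probability at least $0.99$. This follows from Chebyshev's inequality if $t<1$, and from $l>|h|$ if $t=1$. The relative entropy of the new law with respect to the old is at most $lt^2\ln2$. Data processing gives
$$0.99\,\ln\frac1{\Pr[Z>|h|]}\le(lt^2+1)\ln2 .$$
Since $\ln2/0.99<0.72$, it follows that
$$1/J\le Ce^{0.72\,h^2/l}. \tag{A.1}$$

For $0\le\beta<1$ one has $\mathbb E\,e^{\beta h^2/(2K)}\le(1-\beta)^{-1/2}$. Taking $\beta=0.96$ shows that $\|1/J\|_{4/3}\le C$.

If $\gamma\to0$, then $K/l\to0$, so every fixed moment of $1/J$ is eventually bounded. By (3.1.2), $J\to1$ in probability. Uniform integrability gives $\|1/J\|_q\to1$.

## B. Moments of the Correlation

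Let $u$ be uniform on the sign vectors of a block. We show that, for every convex function $\psi$,
$$\mathbb E\,\psi(\kappa_i(u))\le\mathbb E\,\psi(\bar u). \tag{B.1}$$
At level 0 there is equality. At level 1 the claim follows from symmetry and $|\Phi_1(x)|\le|x|$.

Consider a majority gate of fan-in $k$. Its Fourier law satisfies
$$\Pr[|U|>k-t]\le t/k,\qquad t=1,\dots,k-1. \tag{B.2}$$
For $t>k/2$ this holds because $\Pr[|U|=1]>1/2$. For $t<k/2$, use the symmetry stated in section 2.1. It shows that size $k+1-\ell$ is $\ell/(k+1-\ell)$ times as likely as size $\ell$. The left side $\beta$ of (B.2) therefore satisfies $\beta\le\frac t{k+1-t}(1-\beta)$, so $\beta\le t/(k+1)$.

By (B.2), $|U|$ can be coupled with a uniform $t\in\{1,\dots,k\}$ so that $|U|\le t$. Order the children by an independent uniform permutation $\sigma$. Form $U$ from $\sigma(t)$ and $|U|-1$ uniformly chosen earlier children. This set has the correct law. Writing $\kappa^{b}$ for the correlation of child $b$, (2.1.2) becomes
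$$\kappa_i=\mathbb E_\sigma\,\frac1k\sum_{t=1}^kb_{\sigma,t}\,\kappa^{\sigma(t)} ,$$
where $|b_{\sigma,t}|\le1$ and $b_{\sigma,t}$ depends only on the correlations of the earlier children.

The variables $\kappa^b$ are independent and symmetric. For a symmetric variable $X$, the function $b\mapsto\mathbb E\,\psi(y+bX)$ is even and convex, so on $[-1,1]$ it is largest at $b=1$. Apply Jensen's inequality to $\mathbb E_\sigma$, and then replace the multipliers by 1, starting from the last. Averaging over a variable preserves convexity, so the argument can be repeated. This gives
$$\mathbb E\,\psi(\kappa_i)\le\mathbb E\,\psi\Big(\frac1k\sum_b\kappa^b\Big).$$
Applying the induction hypothesis to one child at a time proves (B.1).

By (2.1.1), the probability that $r$ pieces add to a given set $T$ is $\mathbb E[u^T\kappa_i^r]$. A full block contains at least $m-1$ random pieces, and $|\kappa_i|\le1$. By (B.1) and Khintchine's inequality, its pieces cancel with probability at most
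$$\mathbb E|\bar u|^{m-1}\le(m/n_i)^{(m-1)/2}.$$

Finally, $A_r\le\mathbb E\kappa_i^{r+1}$ and $B_r\le\mathbb E[u_1\kappa_i^r]=\mathbb E[\bar u\kappa_i^r]$. Both bounds vanish for even $r$. For odd $r$, (B.1) and Hölder's inequality show that both are at most
$$\mathbb E\bar u^{r+1}\le r!!\,n_i^{-(r+1)/2}.$$
Summing against $z^r/r!$ gives $(z/n_i)e^{z^2/(2n_i)}$, which completes the proof of (3.3.1).
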